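\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\lv}{\lVert}
\newcommand{\rv}{\rVert}
\newcommand{\lad}{\mathrm{lad}}
\newcommand{\noise}{\mathrm{noise}}
\renewcommand{\epsilon}{\varepsilon}

\title{\textbf{Can Step-Sizes and Early Stopping\\ Replace Explicit Regularization\\ in Boosting with Logistic Loss?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well gradient boosting with the logistic loss can compete with a predictor of $\ell_1$-norm $B$ when its step-sizes are tuned in the best possible way. We construct a sample on which every sequence of step-sizes leaves an excess training loss of $\widetilde\Omega((B^2/T)^{1/3})$ after $T$ rounds. We also construct a distribution on which, given $n$ examples, every sequence of step-sizes that meets a mild descent condition has excess test loss $\widetilde\Omega((B^2/n)^{1/4})$ at every stopping time. A small constant step-size attains both rates, and an explicit $\ell_1$ constraint improves both by polynomial factors.
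\end{abstract}

\section{Introduction}

Gradient boosting \cite{MBBF99,Fri01} repeatedly selects the feature that is most correlated with the negative gradient of the loss and adds a multiple of it to the model. In its basic form it has no penalty and no constraint. It is regularized through its step-sizes and by stopping early. A common explanation of why this works is that boosting with small steps approximately follows the path of $\ell_1$-constrained solutions \cite{EHJT04,RZH04}.

The known guarantees are weaker than this explanation suggests. Suppose that we wish to compete with a combination of bounded features whose $\ell_1$-norm is $B$. Methods that enforce the constraint have excess training loss $O(B^2/T)$ after $T$ rounds \cite{Zha03,Jag13}, and excess test loss $\widetilde O((B^2/n)^{1/2})$ from $n$ examples. For boosting, the analysis of Zhang and Yu \cite{ZY05} gives only the cube root of the first bound and the square root of the second. One could hope to close these gaps with a sharper analysis or with better step-sizes. For gradient descent, carefully chosen long steps do improve the rate \cite{AP23,WBTY24}.

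We show that, for the logistic loss, neither gap can be closed. The exponents $1/3$ and $1/4$ are the right ones.

Our first result concerns the training loss. We give one sample, of polynomial size, on which \emph{all} sequences of step-sizes are slow. The step-sizes may be arbitrarily large, they may increase the loss, and they may be optimized in hindsight for that very sample. To come within $\epsilon$ of a competitor that uses a single feature, boosting needs $\widetilde\Omega(B^2/\epsilon^3)$ rounds.

Our second result concerns the test loss. We give a distribution on which a single feature nearly attains the Bayes risk, yet boosting has excess risk $\widetilde\Omega((B^2/n)^{1/4})$, even if an oracle that knows the distribution chooses the step-sizes and the stopping time. This holds for arbitrary step-sizes during the first $\Omega(n/\log n)$ rounds. It holds for all time under a sufficient decrease condition, which line search with any schedule of shrinkage factors satisfies.

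The ideas behind the proofs are the following. The upper bound rests on a trade-off between the loss and the size of the weights. By convexity, some partial derivative is at least the excess loss divided by the $\ell_1$-distance to the competitor, so the loss must fall in proportion as the weights grow. This is tight only if the gradient opposes nearly all of the accumulated weight. In other words, undoing any earlier move must be almost as attractive as the best new move, without ever being preferred. We arrange this with a ``ladder'' of increasingly rare examples, in which each feature corrects one example and slightly harms all of the rarer ones.

A step-size rule that knows the data might try to escape by leaving examples near the decision boundary, where their weights in the gradient can be finely adjusted. To prevent this, each feature also pushes the preceding example well past the boundary. The derivative of the logistic loss saturates on both sides, so long steps do not help either. As a result, every path climbs the ladder one rung at a time and never selects the good feature. When the largest partial derivative has fallen to $\delta$, the excess loss is still about $\sqrt{B\delta}$. Finally, we add irrelevant features whose chance correlations with the labels are about $1/\sqrt n$. They draw all of the algorithm's attention once $\delta\approx1/\sqrt n$.

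The closest lower bounds that we know of treat particular step-size rules. Mukherjee, Rudin and Schapire \cite{MRS13} showed that AdaBoost comes within $\epsilon$ of the competitor's exponential loss in $13B^6/\epsilon^5$ rounds, and that a dependence at least linear in each of $B$ and $1/\epsilon$ is necessary. Telgarsky \cite{Tel12} proved an $\Omega(1/\epsilon)$ bound for the logistic loss with line search. For the quadratic loss with line search, Livshitz and Temlyakov \cite{LT03} showed that the greedy method is polynomially slower than its constrained relatives, and Klusowski and Siegel \cite{KS23} found the sharp exponent. Their dictionaries are fitted to one trajectory, whereas ours must control all trajectories at once. From these papers we borrow the device of a useful feature that is never selected. A triangular design appears in \cite[Theorem~10]{MRS13}, where it forces every good solution to be large. Ours has a small solution that boosting fails to find.

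Section~\ref{s:prelim} describes the setting and states the results. The two theorems are proved in Sections~\ref{s:train} and~\ref{s:test}. Section~\ref{s:related} covers further literature, and Section~\ref{s:discussion} lists limitations and open questions.

\section{Preliminaries and Main Results}\label{s:prelim}

We first fix notation and define the family of algorithms. We then recall the upper bounds and state the matching lower bounds.

\subsection{Notation}

We write $\lv\cdot\rv$ for the Euclidean norm, $\lv\cdot\rv_1$ for the $\ell_1$-norm, and $e_j$ for the $j$th standard basis vector. A vector is $k$-sparse if it has at most $k$ nonzero components. Logarithms are natural. The symbols $C_1,C_2,\ldots$ are fixed positive absolute constants, and $c$ is a positive absolute constant that may change from line to line. The notation $O(\cdot)$ hides only absolute constants, and a tilde also hides logarithmic factors.

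\subsection{The Setting}

A sample consists of $(x_1,y_1),\ldots,(x_n,y_n)\in[-1,1]^d\times\{-1,1\}$. The $d$ features may be viewed as the outputs of $d$ real-valued weak hypotheses. Define
\[
\ell(z):=\log(1+e^{-z}),\qquad g(z):=-\ell'(z)=\frac1{1+e^z},\qquad
\hL(\theta):=\frac1n\sum_{s=1}^n\ell(y_s\,\theta\cdot x_s).
\]
When the examples are drawn independently from a distribution, the test loss is $L(\theta):=\E\,\ell(y\,\theta\cdot x)$, and the Bayes risk $L^*$ is the infimum of $\E\,\ell(yf(x))$ over all measurable $f$.

The \emph{edge} of feature $j$ is
\[
G_j(\theta):=-\frac{\partial\hL}{\partial\theta_j}(\theta)=\frac1n\sum_{s=1}^n g(y_s\,\theta\cdot x_s)\,y_sx_{sj}.
\]
A \emph{move} is a pair $(j,b)$ with $b\in\{-1,1\}$, and its \emph{score} is $bG_j(\theta)/\nu_j$. Two normalizations are in common use. The \emph{plain rule} \cite{MBBF99} takes $\nu_j=1$. The \emph{least-squares rule} \cite{Fri01,BH07} takes $\nu_j^2=\frac1n\sum_sx_{sj}^2$, and so selects the feature that best fits the negative gradient. Our lower bounds hold for both.

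\begin{definition}
A \emph{boosting path} is a sequence with $\theta^{(0)}=0$ and
\[
\theta^{(t+1)}=\theta^{(t)}+\alpha_tb_te_{j_t},
\]
where $(j_t,b_t)$ is any move with the highest score at $\theta^{(t)}$, and $\alpha_t\ge0$ is arbitrary.
\end{definition}

\subsection{What a Constant Step-Size Achieves}

The following bounds are essentially due to Zhang and Yu \cite{ZY05}. Their procedure selects features in a slightly different way, so we include a proof in Appendix~\ref{a:upper}.

\begin{proposition}\label{p:upper}
Let $B\ge1$ and $\lv\theta^*\rv_1\le B$. Run the plain rule for $T$ rounds with $\alpha_t=(B/T^2)^{1/3}$.
\begin{enumerate}[(a)]
\item On every sample, $\hL(\theta^{(T)})-\hL(\theta^*)\le(B^2/T)^{1/3}$.
\item If $\log(2d)\le n$ and $T=\lceil B^{1/2}(n/\log(2d))^{3/4}\rceil$, then for every distribution
\[
\E L(\theta^{(T)})-L(\theta^*)\le5\left(\frac{B^2\log(2d)}{n}\right)^{1/4}.
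\]
\end{enumerate}
\end{proposition}

\subsection{A Lower Bound on the Training Loss}

\begin{theorem}\label{t:train}
There are absolute constants $C_1,C_2>0$ with the following property. For all $T\ge C_1$ and $16\log^4T\le B\le\sqrt T$, there are a sample with $n\le T^2$ and $d=O(n)$, and a $1$-sparse vector $\theta^*$ with $\lv\theta^*\rv_1=B$, such that every boosting path satisfies
\[
\min_{t\le T}\hL(\theta^{(t)})-\hL(\theta^*)\ge\frac{C_2}{\log T}\left(\frac{B^2}{T}\right)^{1/3}.
\]
\end{theorem}

The sample is fixed before the step-sizes are chosen. Thus, in the worst case, the best sequence in hindsight improves on a constant step-size by at most a factor of $O(\log T)$.

\subsection{A Lower Bound on the Test Loss}

For $\sigma\in(0,1]$, we call step $t$ \emph{$\sigma$-descending} if, with $\delta_t:=|G_{j_t}(\theta^{(t)})|$,
\begin{equation}\label{e:descending}
\hL(\theta^{(t)})-\hL(\theta^{(t+1)})\ge\sigma\,\delta_t\min\{\alpha_t,\delta_t\}.
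\end{equation}
This is weaker than the Armijo condition with parameter $\sigma$. Since $\ell''\le1/4$, a step of length $\alpha$ reduces the loss by at least $\alpha\delta_t-\alpha^2/8$. Hence $\alpha_t=\eta\delta_t$ is $(1-\eta/8)$-descending for $0<\eta<8$. Applying the same bound at $\alpha=\min\{\alpha_t,\delta_t\}$ shows that every step that does not pass the minimum along its line is $\frac12$-descending.

\begin{theorem}\label{t:test}
There are absolute constants $C_3,C_4>0$ with the following property. Let $n\ge C_3$ and $\log^4n\le B\le\sqrt n$, and put
\[
\epsilon_n:=\frac1{\sqrt{\log n}}\left(\frac{B^2}{n}\right)^{1/4}.
\]
There are a distribution with $d=O(n)$, and a $1$-sparse $\theta^*$ with $\lv\theta^*\rv_1=B$ and $L(\theta^*)\le L^*+1/n$, such that, with probability at least $1-1/n$, the following hold simultaneously for all boosting paths, all $t$ and all $\sigma\in(0,1]$.
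\begin{enumerate}[(a)]
\item If $\sum_{r<t}\min\{1,\sqrt n\,\alpha_r\}\le n/(600\log n)$, then $L(\theta^{(t)})-L^*\ge C_4\,\epsilon_n$.
\item If the first $t$ steps are $\sigma$-descending, then $L(\theta^{(t)})-L^*\ge C_4\min\{\epsilon_n,\ \sigma^2/\log^2n\}$.
\end{enumerate}
\end{theorem}

Part (a) covers $n/(600\log n)$ steps of any size, and any number of steps of total length at most $\sqrt n/(600\log n)$. When $B\le\sqrt n/\log n$, it covers the schedule of Proposition~\ref{p:upper}(b). Part (b) places no limit on the stopping time. For comparison, the minimizer of $\hL$ over the $\ell_1$-ball of radius $B$ has expected test loss at most $L(\theta^*)+2B\sqrt{2\log(2d)/n}$, by inequality~\eqref{e:rademacher} below.

\section{Proof of Theorem~\ref{t:train}}\label{s:train}

Both theorems use the same distribution, and the sample in Theorem~\ref{t:train} is a typical draw from it. Until the last part of this section, we fix $n$ and $B$ as in Theorem~\ref{t:test}, and we assume that $n$ exceeds a large enough absolute constant. The argument is an induction over the rounds, in which we track how far the path has climbed the ladder.

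\subsection{The Distribution}

Set
\[
\beta:=\frac1{\log n},\qquad \rho:=2\beta+10\beta^2,\qquad \gamma:=\frac{2\log n}{B},\qquad
\mu_i:=e^{-44}\gamma\,(1+\rho)^{-(i-1)}\quad(i\ge1).
\]
Note that $1/\sqrt n\le\gamma\le2\beta^3$. Let $K$ be the least positive integer with $\mu_K\le1/(300\sqrt n)$, and let $M:=K+\lceil1/\beta\rceil$. Then
\begin{equation}\label{e:sizes}
M=O(\beta^{-2}),\qquad \mu_M\ge\frac c{\sqrt n},\qquad
\sum_{k<i\le j}\mu_i=\frac{\mu_k-\mu_j}{\rho}\quad(1\le k\le j).
\end{equation}

There are $M+2$ \emph{ladder features}, indexed by $0,1,\ldots,M$ and $\star$. In the space of these features, define
\begin{align*}
a_\circ&:=\sum_{j=0}^Me_j+e_\star,\\
a_0&:=\gamma e_0+\frac\gamma2\sum_{j=1}^Me_j+\frac\gamma2e_\star,\\
a_i&:=-\beta\sum_{j=0}^{i-1}e_j+e_i+\frac\beta4e_{i+1}+\beta e_\star\qquad(1\le i\le M),
\end{align*}
where $e_{M+1}:=0$. The points $a_1,\ldots,a_M$ are the rungs, and $a_0$ draws the algorithm onto the ladder. The only role of $a_\circ$ is to make the normalizers $\nu_j$ nearly equal.

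There are also $N=C_5n$ \emph{noise features}, where $C_5$ is a large enough integer. To draw an example, first choose $y$ uniformly from $\{-1,1\}$. Put $\mu_\circ:=\mu_0:=1/8$. For each $i\in\{\circ,0,\ldots,M\}$, with probability $\mu_i$, let $x=(ya_i,0)$ and call this an example of type $i$. With the remaining probability $\pi$, let $x=(0,\xi)$, where $\xi$ is uniform on $\{-1,1\}^N$ and independent of $y$, and call this a noise example. Since $\sum_{i\ge1}\mu_i=O(\gamma/\beta)$, we have $\pi\ge2/3$.

Write $\theta=(v,u)$ for the ladder weights and the noise weights. Let $p_i$ be the fraction of the sample that has type $i$. Let $m$ be the number of noise examples, and let $A\in\{-1,1\}^{m\times N}$ have rows $y_s\xi_s$. Then $\hL(\theta)=\hL_\lad(v)+\hL_\noise(u)$, where
\[
\hL_\lad(v):=\sum_ip_i\,\ell(a_i\cdot v),\qquad \hL_\noise(u):=\frac1n\sum_{s=1}^m\ell((Au)_s).
\]
Define $L_\lad$ in the same way as $\hL_\lad$, with $\mu_i$ in place of $p_i$.

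The competitor is $\theta^*:=Be_\star$. Its margin is at least $\log n$ on every $a_i$, and zero on the noise examples. The Bayes risk is $L^*=\pi\log2$, and so
\begin{equation}\label{e:competitor}
\hL(\theta^*)\le\frac mn\log2+\frac1n,\qquad L(\theta^*)\le L^*+\frac1n.
\end{equation}

\subsection{Technical Tools}

The first lemma collects everything that we need from the randomness of the sample. Its proof is in Appendix~\ref{a:concentration}.

\begin{lemma}\label{l:concentration}
With probability at least $1-1/n$, all of the following hold.
\begin{enumerate}
\item\label{i:counts} $|p_i-\mu_i|\le\beta^2\mu_i$ for every type $i$, and $m\ge n/2$.
\item\label{i:singular} $\frac12\sqrt N\lv w\rv\le\lv A^\top w\rv\le2\sqrt N\lv w\rv$ for all $w\in\R^m$.
\item\label{i:signs} With $k_0:=\lceil n/(600\log n)\rceil$, for every $2k_0$-sparse $u$, at least $m/3$ components of $Au$ are nonpositive.
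\item\label{i:gain} For every $k\ge1$ and every $k$-sparse $u$, $\hL_\noise(u)\ge(m\log2-6k\log n)/n$.
\end{enumerate}
\end{lemma}

We call such a sample \emph{good}, and assume from here on that the sample is good. For a boosting path, let $\tau_t$ be the sum of $\min\{1,\sqrt n\,\alpha_r\}$ over those rounds $r<t$ in which a noise feature is selected. While $\tau_t$ is small, some noise feature remains attractive.

\begin{lemma}\label{l:noise}
If $\tau_t\le k_0$, then some noise feature $j$ has $|G_j(\theta^{(t)})|\ge1/(24\sqrt n)$.
\end{lemma}

\begin{proof}
At most $k_0$ of the steps on noise features have length at least $1/\sqrt n$. The other steps on noise features add up to a vector of $\ell_1$-norm at most $k_0/\sqrt n$. After its $k_0$ components of largest magnitude are removed, each remaining component has magnitude at most $1/\sqrt n$. Therefore $u^{(t)}=u'+u''$, where $u'$ is $2k_0$-sparse and $\lv u''\rv^2\le k_0/n$.

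Part~\ref{i:singular} of Lemma~\ref{l:concentration} gives $\lv Au''\rv^2\le4Nk_0/n\le m/12$, so at most $m/12$ components of $Au''$ exceed $1$. By Part~\ref{i:signs}, at least $m/4\ge n/8$ components of $Au^{(t)}$ are then at most $1$. Since $g(1)\ge1/4$, the vector $w$ with $w_s=g((Au^{(t)})_s)$ has $\lv w\rv\ge\sqrt n/12$. The edges of the noise features are the components of $A^\top w/n$. The largest has magnitude at least $\lv A^\top w\rv/(n\sqrt N)\ge\lv w\rv/(2n)$.
\end{proof}

\subsection{Analysis of the Ladder}

For ladder weights $v$, let $S_j:=v_0+\cdots+v_j$ and $z_i:=a_i\cdot v$. The next definition is our inductive hypothesis.

\begin{definition}
Feature $0$ is \emph{full} if $\frac\gamma2p_0\,g(\gamma v_0)\le(1+2\beta)\mu_1$. A feature $j\ge1$ is \emph{full} if $v_j\ge(\beta-\beta^2/16)S_{j-1}$. We say that $v$ has \emph{level} $k$ if
\begin{enumerate}[({I}1)]
\item $v\ge0$, $v_\star=0$, and $v_j=0$ for all $j>k$;
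\item features $0,\ldots,k-1$ are full;
\item feature $k$ is not full.
\end{enumerate}
\end{definition}

If feature $0$ is full, then $g(\gamma v_0)\le18e^{-44}$, and hence
\begin{equation}\label{e:v0}
v_0\ge\frac{40}\gamma\ge\frac{20}{\beta^3}.
\end{equation}
In particular, $v=0$ has level $0$.

To express the edges, define
\[
w_0:=\frac\gamma2p_0\,g(z_0),\qquad w_i:=p_i\,g(z_i)\quad(i\ne0),\qquad W_j:=\sum_{i=j+1}^Mw_i,\qquad h:=w_\circ+w_0.
\]
Reading off the components of the points $a_i$ gives
\begin{equation}\label{e:edges}
G_j=h+w_j+\frac\beta4w_{j-1}\mathbf 1_{j\ge2}-\beta W_j\quad(0\le j\le M),\qquad G_\star=h+\beta W_0.
\end{equation}
Note that
\begin{equation}\label{e:negative}
-G_j\le G_\star\quad\text{for every ladder feature $j$, including $j=\star$.}
\end{equation}
So a bound on $G_\star$ also controls every move that would decrease a ladder weight.

The following is the key lemma.

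\begin{lemma}\label{l:selection}
Suppose that $v$ has level $k\le K$. Among the moves on ladder features, only $(k,+1)$ and, if $k\ge1$, $(k-1,+1)$ can have the highest score. If $k\ge1$, then every move on a ladder feature has score at most $9\mu_k$.
\end{lemma}

\begin{proof}
In the first three steps we assume that $k\ge1$.

\emph{Step 1: the weights of the examples.} Feature $k$ is not full and $v_{k+1}=0$, so \eqref{e:v0} gives
\[
z_k=v_k-\beta S_{k-1}<-\frac{\beta^2}{16}S_{k-1}\le-\log n.
\]
For $1\le i\le k-2$, features $i$ and $i+1$ are both full, so
\[
z_i=v_i-\beta S_{i-1}+\frac\beta4v_{i+1}\ge-\frac{\beta^2}{16}S_{i-1}+\frac{\beta^2}8S_i\ge\frac{\beta^2}{16}v_0\ge\log n.
\]
Also $z_\circ\ge v_0\ge\log n$. Using Part~\ref{i:counts} of Lemma~\ref{l:concentration} and $\mu_k\ge c/\sqrt n$, we obtain
\begin{equation}\label{e:weights}
w_k=(1+O(\beta^2))\mu_k,\qquad w_i\le(1+\beta^2)\mu_i\ \ (i\ge1),\qquad
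w_\circ+\sum_{i=1}^{k-2}w_i\le\frac1n\le\beta^2\mu_k.
\end{equation}

It remains to bound $w_0$. Each of $v_1,\ldots,v_{k-1}$ is at least $\beta v_0/2$, so $z_0\ge\gamma v_0+10\beta(k-1)$ by \eqref{e:v0}. On $[0,\infty)$ we have $(\log g)'=g-1\le-1/2$. Since feature $0$ is full and $\mu_1\le e^{\rho(k-1)}\mu_k$,
\begin{equation}\label{e:w0}
w_0\le(1+2\beta)e^{-5\beta(k-1)}\mu_1\le(1+2\beta)e^{-(5\beta-\rho)(k-1)}\mu_k.
\end{equation}

\emph{Step 2: comparing the edges.} By \eqref{e:sizes} and \eqref{e:weights},
\[
\beta W_k\le(1+\beta^2)\frac\beta\rho\mu_k=\Big(\frac12-\frac{5\beta}2+O(\beta^2)\Big)\mu_k,
\qquad W_0\le W_k+(2+O(\beta))\mu_k.
\]
We now apply \eqref{e:edges} to four groups of features.
\begin{itemize}
\item For the good feature,
\[
G_k-G_\star\ge w_k-\beta W_k-\beta W_0\ge(3\beta-O(\beta^2))\mu_k.
\]
\item For $j>k$, since $\beta/\rho\le1/2$ and $\mu_k-\mu_j\ge\rho\mu_k/(1+\rho)$,
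\begin{align}
G_k-G_j&\ge w_k-w_j-\frac\beta4w_{j-1}-\beta\sum_{k<i\le j}w_i\notag\\
&\ge\Big(1-\frac\beta\rho\Big)(\mu_k-\mu_j)-\frac\beta4\mu_k-O(\beta^2)\mu_k
\ \ge\ \Big(\frac{3\beta}4-O(\beta^2)\Big)\mu_k.\label{e:future}
\end{align}
\item For $1\le j\le k-2$, we have $G_k-G_j\ge w_k-\beta W_k-1/n\ge\mu_k/3$.
\item For $j=0$ and $k\ge2$, inequality \eqref{e:w0} gives $w_0\le(1-\beta+O(\beta^2))\mu_k$, and so
\[
G_k-G_0\ge w_k-w_0\ge(\beta-O(\beta^2))\mu_k.
\]
\end{itemize}
Combining these with \eqref{e:negative}, every ladder move $(j,b)$ other than $(k,+1)$ and $(k-1,+1)$ satisfies $bG_j\le G_k-\beta\mu_k/2$. By \eqref{e:weights} and \eqref{e:w0}, both $G_k$ and $G_{k-1}$ are at most $(2+O(\beta))\mu_k\le3\mu_k$. Also $G_k>G_\star>0$. Hence each of those other moves satisfies
\begin{equation}\label{e:gap}
bG_j\le(1-\beta/6)G_k.
\end{equation}
This proves the lemma for the plain rule when $k\ge1$.

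\emph{Step 3: the least-squares rule.} Examples of type $\circ$ contribute $p_\circ\ge1/9$ to $\nu_j^2$ for every ladder feature $j$, and the other types contribute $O(\gamma)$ in total. Thus $\nu_j\ge1/3$ and $\nu_k/\nu_j\le1+O(\beta^3)$. The first bound shows that all scores are at most $9\mu_k$. The second, together with \eqref{e:gap}, shows that $(k,+1)$ still has a strictly higher score than each move covered by \eqref{e:gap}.

\emph{Step 4: level $0$.} Now $v=v_0e_0$ and $w_0>(1+2\beta)\mu_1$. For $i\ge1$ we have $w_i=g(-\beta v_0)p_i$. After dividing out this common factor, the calculation in \eqref{e:future} shows that $G_1\ge G_j$ for all $j>1$. Further,
\[
G_0-G_1=w_0-(1+\beta)w_1,\qquad G_0-G_\star=w_0-2\beta W_0\ge w_0-\mu_1,
\]
where we used $2\beta W_0\le2(1+\beta^2)(\beta+\beta/\rho)\mu_1\le\mu_1$. By \eqref{e:negative}, every ladder move $(j,b)\ne(0,+1)$ therefore satisfies
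\[
G_0-bG_j\ge D,\qquad\text{where }D:=w_0-(1+3\beta/2)\mu_1\ge\beta w_0/3.
\]
This settles the plain rule.

For the least-squares rule, $\nu_j^2\ge p_\circ$ and $\nu_0^2=p_\circ+\gamma^2p_0+\beta^2\sum_{i\ge1}p_i=p_\circ+O(\beta\gamma)$. So $\nu_j/\nu_0\ge1-O(\beta\gamma)$, and it suffices to show that $D/G_0\ge c\gamma$. If $v_0\le1/\gamma$, then $w_0\ge\gamma/80$, so $D\ge\gamma/100$, while $G_0\le1$. If $v_0>1/\gamma$, then $w_\circ\le e^{-1/\gamma}\le\mu_1\le w_0$, so $G_0\le3w_0$ and $D/G_0\ge\beta/9\ge\gamma$.
\end{proof}

Next we show that the loss is large at every level up to $K$.

\begin{lemma}\label{l:loss}
If $v$ has level $k\le K$, then $\hL_\lad(v)$ and $L_\lad(v)$ are both at least $C_6\,\epsilon_n$.
\end{lemma}

\begin{proof}
Write either loss as $\sum_iq_i\ell(z_i)$, so that $q_i\ge\max\{p_i,\mu_i\}/2$. If $k=0$, then, because $\ell\ge g$ and feature $0$ is not full, the loss is at least $p_0\,g(\gamma v_0)/2\ge\mu_1/\gamma=e^{-44}$. This suffices, as $\epsilon_n\le1$.

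Suppose that $k\ge1$. Every $i>k$ has $z_i=-\beta\lv v\rv_1$, so $\ell(z_i)\ge\beta\lv v\rv_1$. Since $M-k\ge1/\beta$, we have $\mu_M\le\mu_k/3$, and \eqref{e:sizes} gives $\sum_{k<i\le M}\mu_i\ge\mu_k/(4\beta)$. The loss is therefore at least $\mu_k\lv v\rv_1/8$.

Features $1,\ldots,k-1$ are full, and $(1+\beta-\beta^2/16)^2\ge(1+\rho)e^{-O(\beta^2)}$. Hence
\[
\lv v\rv_1\ge S_{k-1}\ge v_0\Big(1+\beta-\frac{\beta^2}{16}\Big)^{k-1}
\ge\frac{40}\gamma\sqrt{\frac{\mu_1}{\mu_k}}\;e^{-O(\beta^2K)}\ge\frac c{\sqrt{\gamma\mu_k}},
\]
where the last step uses $K=O(\beta^{-2})$. So the loss is at least $c\sqrt{\mu_k/\gamma}$. Substituting $\mu_k\ge c/\sqrt n$ and $\gamma=2\log n/B$ finishes the proof.
\end{proof}

\subsection{The Proof}

We can now carry out the induction.

\begin{lemma}\label{l:induction}
On every boosting path, if $\tau_t\le k_0$, then $v^{(t)}$ has level $k$ for some $k\le K$.
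\end{lemma}

\begin{proof}
The vector $v^{(0)}=0$ has level $0$. Suppose that $\tau_{t+1}\le k_0$. Then $\tau_t\le k_0$, so by induction $v^{(t)}$ has some level $k\le K$. If round $t$ selects a noise feature, then $v$ does not change.

If $k=K$, a noise feature must be selected. Indeed, by Lemma~\ref{l:selection}, every ladder move has score at most $9\mu_K<1/(24\sqrt n)$. By Lemma~\ref{l:noise} and $\nu_j\le1$, some noise move has score at least $1/(24\sqrt n)$.

If $k<K$ and a ladder feature is selected, Lemma~\ref{l:selection} leaves two cases.
\begin{itemize}
\item The weight $v_{k-1}$ increases. Then features $0,\ldots,k-1$ remain full. Feature $k$ is still not full, because $S_{k-1}$ has not decreased. The level remains $k$.
\item The weight $v_k$ increases. Then features $0,\ldots,k-1$ remain full. If feature $k$ does not become full, the level remains $k$. If it does, then $S_k>0$ and $v_{k+1}=0$, so feature $k+1$ is not full and the level is $k+1\le K$.
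\end{itemize}
Neither case depends on the length of the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:train}]
Let $Q:=(B^2/T)^{1/3}/\log T$, and choose
\[
n:=\big\lceil C_7\,T^{4/3}B^{-2/3}\log^2T\big\rceil
\]
for a constant $C_7\ge1$ to be fixed below. For large $T$ we have $T\log^2T\le n\le T^2$. It follows that $\log^4n\le B\le\sqrt n$ and $T\le k_0$. Fix a good sample for these values of $n$ and $B$.

On any boosting path and for any $t\le T$, we have $\tau_t\le k_0$, and $u^{(t)}$ is $T$-sparse. Lemmas~\ref{l:induction} and~\ref{l:loss} bound $\hL_\lad(v^{(t)})$ from below, and Part~\ref{i:gain} of Lemma~\ref{l:concentration} bounds $\hL_\noise(u^{(t)})$ from below. Subtracting \eqref{e:competitor},
\[
\hL(\theta^{(t)})-\hL(\theta^*)\ge C_6\,\epsilon_n-\frac{6T\log n+1}{n}
\ge\left(\frac{C_6}{2C_7^{1/4}}-\frac{13}{C_7}\right)Q.
\]
The factor in parentheses is positive when $C_7$ is large enough, and we take it as $C_2$.
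\end{proof}

\section{Proof of Theorem~\ref{t:test}}\label{s:test}

We use the distribution and the competitor of Section~\ref{s:train}, and assume that the sample is good. The bound on $L(\theta^*)$ is in \eqref{e:competitor}. Since $(\ell(z)+\ell(-z))/2=\log2+\log\cosh(z/2)$,
\begin{equation}\label{e:excess}
L(\theta)-L^*=L_\lad(v)+\pi\,\E\log\cosh(u\cdot\xi/2).
\end{equation}
Both terms are nonnegative. We show that the first is large until the algorithm has spent a long time on the noise features, and that the second is large afterwards.

\subsection{Before Overfitting}

If $\tau_t\le k_0$, then Lemmas~\ref{l:induction} and~\ref{l:loss} give $L(\theta^{(t)})-L^*\ge C_6\,\epsilon_n$. This proves Part (a), and also Part (b) in this case.

\subsection{After Overfitting}

Suppose that $\tau_t>k_0$ and that the first $t$ steps are $\sigma$-descending. Let $t'\le t$ be the first index with $\tau_{t'}>k_0$, and consider a round $r<t'$ that selects a noise feature. All noise features have the same $\nu_j$, so Lemma~\ref{l:noise} gives $\delta_r\ge1/(24\sqrt n)$. By \eqref{e:descending}, this round reduces $\hL_\noise$ by at least
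\[
\frac{\sigma}{576\,n}\min\{1,\sqrt n\,\alpha_r\}.
\]
Rounds that select ladder features leave $\hL_\noise$ unchanged, and none of the remaining rounds before $t$ increases it. Therefore
\[
\hL_\noise(0)-\hL_\noise(u^{(t)})\ge\frac{\sigma k_0}{576\,n}\ge\frac{c\,\sigma}{\log n}.
\]
As $\ell$ is $1$-Lipschitz, the left side is at most $\lv Au^{(t)}\rv/\sqrt n\le2\sqrt{C_5}\,\lv u^{(t)}\rv$. Thus $\lv u^{(t)}\rv\ge c\,\sigma/\log n$.

For any $u$, we have $\E(u\cdot\xi)^2=\lv u\rv^2$ and $\E(u\cdot\xi)^4\le3\lv u\rv^4$, so H\"older's inequality gives $\E|u\cdot\xi|\ge\lv u\rv/\sqrt3$. The function $\log\cosh$ is even and convex. Applying Jensen's inequality in \eqref{e:excess},
\[
L(\theta^{(t)})-L^*\ge\pi\log\cosh\left(\frac{\lv u^{(t)}\rv}{2\sqrt3}\right)\ge\frac{c\,\sigma^2}{\log^2n}.
\]
This completes the proof of Part (b). \qed

\section{Additional Related Work}\label{s:related}

The consistency of boosting with early stopping was established in several settings \cite{ZY05,BRZ06,BT07}. For kernel boosting, which follows the gradient in a Hilbert space, Wei, Yang and Wainwright \cite{WYW17} showed that early stopping attains minimax rates for a range of kernels and losses, including the logistic loss. Theorem~\ref{t:test} shows that greedy selection from a dictionary behaves differently.

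The limit of boosting with small steps agrees with the $\ell_1$-constrained path under a monotonicity condition \cite{EHJT04,RZH04}, and the two can differ without it \cite{HTTW07}. Zhao and Yu \cite{ZY07} recovered the constrained path by adding backward steps. Mukherjee, Rudin and Schapire \cite{MRS13} obtained a bound of $3B^2/\epsilon$ rounds for the exponential loss by allowing the whole model to be scaled back. Our results show that, for the logistic loss, such guarantees require a change to the algorithm beyond its step-sizes.

Other limitations of boosting have different causes. Long and Servedio \cite{LS10} showed that label noise can make the minimizer of a convex potential a poor classifier. In our construction the constrained minimizer is good, and the difficulty lies in the path. H{\o}gsgaard, Larsen and Ritzert \cite{HLR23} showed that AdaBoost's sample complexity is suboptimal by a logarithmic factor under the weak learning assumption. Limits on what step-size schedules can achieve for Euclidean gradient descent are studied in \cite{JCY26}.

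\section{Discussion}\label{s:discussion}

Up to logarithmic factors, optimally tuned boosting with the logistic loss needs $B^2/\epsilon^3$ rounds and $B^2/\epsilon^4$ examples in the worst case, while $B^2/\epsilon$ rounds and $B^2/\epsilon^2$ examples suffice with an explicit constraint. We have not determined the logarithmic factors, and our construction needs $B$ to be at least polylogarithmic.

Theorem~\ref{t:test} does not cover paths that both run for a long time and violate the descent condition. Such a path might overfit the noise, reach the good feature, and then undo the overfitting. We do not know whether this is possible.

The features of the ladder are real-valued. It remains open whether a single instance defeats all step-sizes when the weak hypotheses are decision stumps. The same question is open for the exponential loss, because our proof relies on the derivative of the loss saturating at negative margins.

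Finally, our bounds concern the logistic loss of the iterate itself, and the excess loss comes from confident mistakes on rare examples. The rates for the classification error, or for an iterate that is clipped or rescaled after training, may be better.

\appendix

\section{Proof of Proposition~\ref{p:upper}}\label{a:upper}

Let $\alpha=(B/T^2)^{1/3}$, $\Delta_t:=\hL(\theta^{(t)})-\hL(\theta^*)$ and $R_t:=B+t\alpha$. Under the plain rule, $\delta_t=\max_j|G_j(\theta^{(t)})|$. By convexity,
\[
\Delta_t\le\nabla\hL(\theta^{(t)})\cdot(\theta^{(t)}-\theta^*)\le\delta_tR_t\le\delta_tR_{t+1}.
\]
Since $\ell''\le1/4$, we have $\Delta_{t+1}\le\Delta_t-\alpha\delta_t+\alpha^2/8$. Multiplying by $R_{t+1}$ gives
\[
R_{t+1}\Delta_{t+1}\le R_t\Delta_t+\alpha^2R_{t+1}/8.
\]
Summing over $t<T$ and using $\Delta_0\le\log2$,
\[
\Delta_T\le\frac{B\log2}{T\alpha}+\frac{T\alpha^2}8\le\left(\frac{B^2}T\right)^{1/3},
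\]
which is Part (a).

Symmetrization, contraction and the Rademacher bound for an $\ell_1$-ball \cite[Chapter~26]{SB14} give, for every $R>0$,
\begin{equation}\label{e:rademacher}
\E\sup_{\lv\theta\rv_1\le R}\big(L(\theta)-\hL(\theta)\big)\le2R\sqrt{\frac{2\log(2d)}n}.
\end{equation}
Put $\zeta:=\sqrt{\log(2d)/n}\le1$. The value of $T$ in Part (b) satisfies $(B^2/T)^{1/3}\le\sqrt{B\zeta}$ and $\lv\theta^{(T)}\rv_1\le(BT)^{1/3}\le2^{1/3}\sqrt{B/\zeta}$. By Part (a) and \eqref{e:rademacher}, the expected excess test loss is at most $(1+2^{11/6})\sqrt{B\zeta}\le5\sqrt{B\zeta}$. \qed

\section{Proof of Lemma~\ref{l:concentration}}\label{a:concentration}

We bound the probability that each part fails. For large $n$, the four bounds add up to less than $1/n$.

\subsection{Proof of Part~\ref{i:counts}}

By \eqref{e:sizes}, there are $O(\log^2n)$ types, and each has probability at least $c/\sqrt n$. The multiplicative Chernoff bound shows that the estimate for one type fails with probability at most $2\exp(-c\beta^4\sqrt n)$. When all of the estimates hold, $m/n\ge1-(1+\beta^2)/3\ge1/2$.

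For the remaining parts, we condition on which examples are noise examples, with $n/2\le m\le n$.

\subsection{Proof of Part~\ref{i:singular}}

The matrix $A^\top$ is an $N\times m$ matrix of independent uniform signs. By \cite[Theorem~4.6.1]{Ver18}, there is an absolute constant $C$ such that, with probability at least $1-2e^{-r^2}$, all $m$ of its singular values lie within $C(\sqrt m+r)$ of $\sqrt N$. Take $r=\sqrt n$ and $C_5\ge16C^2$.

\subsection{Proof of Parts~\ref{i:signs} and~\ref{i:gain}}

Condition also on $\xi_1,\ldots,\xi_m$, so that only the labels are random. The \emph{pattern} of $u$ records, for each $s\le m$ and each $i\in\{1,\ldots,2n-1\}$, whether $g(-u\cdot\xi_s)$ is less than, equal to, or greater than $i/(2n)$. Each comparison is the sign of an affine function of $u$. Any $H$ affine functions on $\R^k$ have at most $\sum_{i\le k}2^i\binom Hi\le(2H+1)^k$ sign vectors \cite[Chapter~1]{Ede87}. Hence the $k$-sparse vectors have at most $(N(4n^2+1))^k\le n^{4k}$ patterns.

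A pattern determines the sign of every $u\cdot\xi_s$. By Hoeffding's inequality, the probability that fewer than $m/3$ of the products $y_s\,u\cdot\xi_s$ are nonpositive is at most $e^{-m/18}$. So Part~\ref{i:signs} fails with probability at most $n^{8k_0}e^{-n/36}\le e^{-n/72}$.

For Part~\ref{i:gain}, we bound the average of the maximized likelihood over all labelings, as in universal coding \cite{Sht87}. A pattern locates each $g(-u\cdot\xi_s)$ in an interval of length $1/(2n)$. It therefore determines numbers $q_s(1)$ and $q_s(-1)$, with sum $1+1/(2n)$, such that $\exp(-\ell(y\,u\cdot\xi_s))\le q_s(y)$ for both values of $y$. For each pattern, $\E\prod_s2q_s(y_s)=(1+1/(2n))^m\le2$. Summing over the patterns,
\[
\E\sup_{u\ k\text{-sparse}}2^m\exp\big(-n\hL_\noise(u)\big)\le2n^{4k}.
\]
By Markov's inequality, the supremum exceeds $n^{6k}$ with probability at most $2n^{-2k}$. Summing over $k\ge1$ shows that Part~\ref{i:gain} fails with probability at most $4/n^2$. \qed

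\end{document}
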